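# Multiuser Scheduling When an Attacker Discovers the Slate: What Centralization Is Worth

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cognitive base station (CBS) assigns $s$ of $K$ channels to its radios in each of $T$ slots. It observes the throughput on these channels and pays for every retuning. A scheduler that switches rarely is exposed to an attacker who discovers the assigned set, or slate. We ask how the regret caused by $B$ unannounced discoveries grows with $s$, and find three different answers. If each radio switches on a fixed clock, on a random clock, or on its own observations, the regret is $\Theta(s\sqrt{BT})$. If the CBS combines the reports but each radio is confined to its own band, it is $\tilde\Theta(s^{3/4}\sqrt{BT})$. If the channels are also pooled, it is $\Theta(\sqrt{sBT})$. All three rates hold for $s^{1/3}(K\ln(eK/s))^{2/3}T^{1/3}\le B\le T/s^5$. For separate bands we determine the minimax regret for every $B$, up to logarithmic factors. The two centralized schedulers need not know $B$.**

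***Index Terms*—Cognitive radio network, semi-bandit feedback, switching costs, primary user emulation, minimax regret.**

## I. Introduction

Cognitive radio networks let unlicensed cognitive radios (CRs) use channels that primary users leave idle. In a centralized network, a CBS chooses a *slate* of $s$ channels, one for each CR, and the CRs report the throughput they obtain. Primary activity may follow no statistical model, and retuning a radio wastes transmission time.

Alipour-Fanid, Dabaghchian, Arora and Zeng [1] model this task as a non-stochastic semi-bandit with switching costs. Their scheduler redraws the whole slate at Bernoulli times. They prefer this to fixed mini-batches for a security reason: an attacker who finds out the slate could emulate a primary user on it until the batch ends. Their regret analysis does not include such an attacker.

This argument raises a question about centralization. One discovery exposes all $s$ radios at once. Must all of them keep hopping to stay safe, or can the CBS protect the whole slate by moving a few?

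We give the attacker $B$ discoveries at secret times. For a single radio, balancing switches against exposure gives a cost of order $\sqrt{BT}$. Our contributions concern the factor in front of it.

- **Uncoordinated switching costs $s\sqrt{BT}$.** Fixed batches attain this rate, and no random clock improves its order.
- **Sharing reports lowers the cost to $s^{3/4}\sqrt{BT}$.** This is optimal up to logarithms when each CR has its own band. Without the attacker, that network splits into $s$ separate problems.
- **Pooling channels lowers it to $\sqrt{sBT}$.** This is the network of [1], and the rate is optimal up to a universal constant in the range stated in the abstract. For a net cost of $O(1)$ every $\tau\ge s^2$ slots, the CBS limits the damage of a discovery to $O(\tau)$ slots of the slate's throughput.

Section II reviews earlier work, and Section III defines the model. Section IV gives the schedulers and theorems, and Section V compares them. Sections VI and VII list open problems and conclude. Proofs are in the Appendix.

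## II. Related Work and Background

### A. Bandits With Switching Costs

Against an oblivious adversary, mini-batching gives regret $\tilde O(K^{1/3}T^{2/3})$ for one radio [2]. Dekel *et al.* [3] proved a nearly matching lower bound, and Gan [4] found the exact logarithmic factor. For slates, [1] states the bound $O(s(K\ln K)^{1/3}T^{2/3})$. Dong and Tan [5] obtain $\tilde O(s^{2/3}K^{1/3}T^{2/3})$ by batching. Our schedulers keep the latter rate when $B=0$.

### B. Adversaries That React

A fully adaptive adversary forces linear regret when switches are charged [6]. Adversaries with bounded memory are studied through policy regret in [2], [7]. Our attacker is closest to the bounded-interruptions model of Sadigurschi, Shechner and Stemmer [8] for streaming algorithms. Their defense also discards its current randomness when a check fails. We know of no published regret bound for slates against such an attacker.

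### C. Tools Taken From Earlier Work

The learning layer combines entropic mirror descent [9] with label-efficient sampling [10]. Slates are drawn by dependent rounding [11], and exchanges between slates follow swap rounding [12]. The lower bound for separate bands uses the multi-scale random walk of [3].

Reacting inside a block can earn a negative regret term. Shi, Lin and Jiao [13] and Gan [4] use this to offset estimation variance, and our betting step is a two-radio variant of Gan's detour. Here the gain pays for the false alarms of a test that guards the entire slate.

## III. System Model and Problem Formulation

### A. System Model

- *Spectrum:* There are $K\ge2s$ channels. In a **pooled** network, the family $\mathcal S$ of slates consists of all $s$-subsets of $[K]$, as in [1]. In a **banded** network, the channels form $s$ bands of equal size, and CR $i$ must use band $i$.
- *Feedback:* In slot $t$, channel $j$ has throughput $x_t(j)\in[0,1]$. The CBS plays $S_t\in\mathcal S$ and observes $x_t(j)$ for $j\in S_t$. For a vector $x$, we write $x(S)=\sum_{j\in S}x(j)$.
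- *Switching cost:* Each retuned CR costs one. Moving between two slates costs $d(S,S')=|S\setminus S'|$. The initial tuning costs $d(S_1,S_0)=s$.
- *Attacker:* The attacker writes the whole throughput table in advance, possibly at random. Between slots it may *intervene*: it learns the current slate and rewrites the unplayed part of the table. It may intervene at most $B$ times, and the CBS is not told when.

Our lower bounds use this attacker. Our upper bounds also hold against a stronger one, which sees all past slates and coin tosses and is limited only in the number of rewrites.

### B. Problem Formulation

As in [1], the benchmark is the best slate in hindsight, here evaluated on the realized table:

$$R=\mathbb E\Big[\max_{S\in\mathcal S}\sum_{t=1}^Tx_t(S)-\sum_{t=1}^Tx_t(S_t)+\sum_{t=1}^Td(S_t,S_{t-1})\Big].\tag{1}$$

Let $R^*_{\rm pool}$ and $R^*_{\rm band}$ be the minimax values of (1) in the two networks. Throughout, $0\le B\le T$ and $T\ge8s^2K\ln(eK/s)$. Put

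$$\Lambda=s\ln\frac{eK}{s},\qquad q=\Big(\frac{sK\Lambda}{T}\Big)^{1/3},\qquad R_0=qT=\Big(s^2K\ln\frac{eK}{s}\Big)^{1/3}T^{2/3}.$$

Then $\ln|\mathcal S|\le\Lambda$, $q\le1/2$ and $R_0\ge s$. The symbols $O,\Omega,\Theta$ hide universal constants, and a tilde also hides powers of $\ln T$. We read $T/0$ as $\infty$.

## IV. Online Scheduling Policies Against Slate Discovery

### A. A Common Learning Layer

Time is cut into epochs of at most $s/q$ slots, which may end adaptively. During an epoch the CBS keeps a fixed vector $\mu$ in the convex hull $\mathcal P$ of the slates' indicator vectors. Initially $\mu_j=s/K$.

It also keeps a distribution $p$ on slates with marginals $\mu$. In a banded network, $p$ treats the bands independently. In a pooled network we use dependent rounding [11], under which $A\sim p$ satisfies, for every $I\subseteq[K]$,

$$\Pr(I\subseteq A)\le\prod_{j\in I}\mu_j,\qquad \Pr(I\cap A=\emptyset)\le\prod_{j\in I}(1-\mu_j).$$

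In both cases, expanding the product shows that $\mathbb Ee^{a(A)}\le\exp\sum_j\mu_j(e^{a_j}-1)$ whenever all $a_j$ have the same sign. If also $|a_j|\le1$, this gives

$$\mathbb Ee^{a(A)}\le\exp\big(\langle\mu,a\rangle+s\max_ja_j^2\big).\tag{2}$$

An *inner rule* proposes a slate $V_t$ in each slot. Independently, with probability $q$, the CBS *visits* a uniformly random channel. It moves one CR there for that slot, unless the channel is already in $V_t$. Otherwise it plays $V_t$.

Write $\ell_t(j)=1-x_t(j)$. Set $\hat\ell_t(j)=(K/q)\ell_t(j)$ if $j$ is visited, and $\hat\ell_t(j)=0$ otherwise. At the end of an epoch, with $L$ the sum of its vectors $\hat\ell_t$, update

$$\mu\leftarrow\arg\min_{\nu\in\mathcal P}\Big\{\eta\langle\nu,L\rangle+\sum_j\nu_j\ln\frac{\nu_j}{\mu_j}\Big\},\qquad\eta=\frac{q^2}{sK}.$$

Let $\mu^t$ be the vector in force in slot $t$. The *deficit* of the inner rule is $D_t=\langle\mu^t,x_t\rangle-x_t(V_t)$.

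*Lemma 1:* For every inner rule and every attacker,

$$R\le7R_0+\mathbb E\sum_t\big[D_t+d(V_t,V_{t-1})\big].$$

*Proof:* See the Appendix. ∎

It therefore remains to earn the throughput $\langle\mu,x_t\rangle$ with few retunings.

### B. Scheduling Without Coordination

Call a scheduler *uncoordinated* if the decision to reassign CR $i$ depends only on the scheduler's coins and on that CR's own past channels and throughputs. The destination may depend on all reports. Every reassignment is charged, even if it returns the same channel. This class contains isolated radios with shared randomness. It also contains batching and Bernoulli switching, under the accounting used in their analyses.

*Theorem 1:* In either network, every uncoordinated scheduler has worst-case regret at least $s\sqrt{BT}/48$. An uncoordinated scheduler with fixed batches achieves $O(R_0+s\sqrt{BT})$.

*Proof:* See the Appendix. ∎

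### C. Scheduling With Shared Reports

Algorithm 1 holds one slate, the *incumbent*. Each CR occasionally tries a fresh channel for one slot. The CBS combines these trials to estimate the deficit, and drops the incumbent when the estimate is large.

> **Algorithm 1** (one epoch, either network)
>
> **Parameters:** $H=\lfloor\min\{s/q,\ s^{1/4}\sqrt{T/B}\}\rfloor$ and $\theta=H\sqrt s\,(4+3\ln T)$.
>
> Draw the incumbent $A=(A_1,\dots,A_s)\sim p$. In each slot $t$:
>
> 1. Draw $C_t\sim p$ and index its channels by CR. In a banded network, use the bands. In a pooled network, channels shared with $A$ keep their index in $A$.
> 2. Draw independent bits $\beta_{t,i}$ of mean $1/H$. Set $V_{t,i}=C_{t,i}$ if $\beta_{t,i}=1$, and $V_{t,i}=A_i$ otherwise.
> 3. If there is a visit, assign it to a CR $i_t$. This is the CR of the visited band, or a uniformly random CR in a pooled network.
> 4. Compute $\hat D_t=\sum_{i\ne i_t}(H\beta_{t,i}-1)\,x_t(V_{t,i})$. Sum over all $i$ if there is no visit.
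> 5. End the epoch if it has lasted $H$ slots or its sum of $\hat D_t$ has reached $\theta$.

*Theorem 2:* In either network, Algorithm 1 has regret

$$O\big(R_0+s^{3/4}\sqrt{BT}\,\ln T+sB\big).$$

*Theorem 3:* For every $0\le B\le T$,

$$R^*_{\rm band}=\tilde\Theta\big(s^{2/3}K^{1/3}T^{2/3}+s^{3/4}\sqrt{BT}+sB\big).$$

*Proofs:* See the Appendix. ∎

The exponent $3/4$ comes from a weak attack on every radio. Behind fluctuating band quality, the attacker can hide a loss of about $s^{-1/2}$ per CR. Detecting it takes about $s$ retunings, as many as replacing the slate.

### D. Scheduling With Pooled Channels

In a pooled network this camouflage helps the CBS, which can move radios toward channels that are doing well. Algorithm 2 uses two kinds of blocks. A *test block* watches two channels side by side and may replace the incumbent. A *betting block* turns large differences between channels into extra throughput.

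To *draw a pair* for slates $(F,C)$, let $d=d(F,C)$. If $d\ge3$, then with probability $d/s$ choose $u\in F\setminus C$ and $v\in C\setminus F$ uniformly and independently. In all other cases there is no pair.

An *exchange* between two slates trades a channel that only the first contains for one that only the second contains. It preserves the sum of their indicator vectors.

Let $X(j)$ be the total throughput of channel $j$ in the current block. Put $Z=X(u)-X(v)$, with $Z=0$ if there is no pair.

> **Algorithm 2** (one epoch, pooled network)
>
> **Parameter:** $\tau=\lfloor\min\{1/q,\ \sqrt{T/(sB)}\}\rfloor$.
>
> Draw the incumbent $A\sim p$. Run $s$ blocks of $\tau$ slots, choosing each block's type by a fair coin. A block with no pair proposes $A$ throughout.
>
> **Test block**
>
> 1. Draw two new slates from $p$. Assign the roles $F,C,N$ to these two and the incumbent, uniformly at random.
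> 2. Draw a pair $(u,v)$ for $(F,C)$. Choose $F$ or $N$ as the *host* by a fair coin.
> 3. Give the host both $u$ and $v$ through at most two exchanges. Use a fixed rule that ignores which role the incumbent has.
> 4. Propose the modified incumbent throughout the block.
> 5. If the incumbent is the host, then with probability $|Z|/\tau$ replace it by the other of the unmodified slates $F,N$. Otherwise keep the unmodified incumbent.
>
> **Betting block**
>
> 1. Draw $C\sim p$ and a pair $(u,v)$ for $(A,C)$. Draw $u'\in A\setminus C$ and $v'\in C\setminus A$ uniformly, distinct from $u$ and $v$.
> 2. Put $u,u',v,v'$ in a uniformly random order $j_1,\dots,j_4$.
> 3. Propose $(A\setminus\{u,u'\})\cup\{j_1,j_2\}$ up to and including a uniformly random slot $t^*$ of the block.
> 4. For the remaining slots, replace $j_2$ by $j_3$ with probability $\frac12\big(1+x_{t^*}(j_1)-x_{t^*}(j_2)\big)$. Otherwise replace $j_1$ by $j_3$. The incumbent is unchanged.

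Visits never displace the two watched channels. This is possible because a pair exists only if $s\ge3$. The Appendix shows that the required exchanges exist.

For a fixed table and block, define $g(F)=\mathbb E|Z|/\tau$. The expectation is over $C\sim p$ and the pair drawn for $(F,C)$.

*Lemma 2:* Fix the table and a block with incumbent $A$.

1. We have $|X(A)-\langle\mu,X\rangle|\le s\tau\,g(A)+2\tau$.
2. With probability $g(A)/12$, the block ends in a *renewal*: the incumbent is replaced by an independent draw from $p$. Moreover, if $A\sim p$, the next incumbent also has law $p$.
3. If $A\sim p$, the expected deficit of the block plus $s$ times the probability of a replacement is at most $1/8+s^2/(12\tau)$.

*Theorem 4:* For every $B$,

$$R^*_{\rm pool}\ge\tfrac1{48}\max\{\sqrt{sBT},\ sB\}.$$

If $T\ge s^8K\ln(eK/s)$ and $B\le T/s^5$, Algorithm 2 has regret at most $28R_0+50\sqrt{sBT}$. In particular, $R^*_{\rm pool}=\Theta(\sqrt{sBT})$ whenever

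$$s^{1/3}\big(K\ln(eK/s)\big)^{2/3}T^{1/3}\le B\le T/s^5.\tag{3}$$

*Proofs:* See the Appendix. ∎

By parts 1 and 2 of Lemma 2, damage to the incumbent brings a proportional chance of a renewal, which erases what the attacker learned. By part 3, the attacker cannot profit from provoking needless replacements. Their cost is linear in $|Z|$, while the betting gain is quadratic.

### E. Unknown Attack Budget

*Corollary 1:* The upper bounds of Theorems 2 and 4 can each be attained, up to a universal constant and under the same hypotheses, by a scheduler that is not given $B$.

*Proof:* See the Appendix. ∎

## V. Performance Comparison

The comparison is analytical, and we report no experiments.

TABLE I. OPTIMAL REGRET IN THE RANGE (3)

| Switching decisions | Channels | Regret |
|---|---|---|
| Uncoordinated | Banded or pooled | $\Theta(s\sqrt{BT})$ |
| Centralized | Banded | $\tilde\Theta(s^{3/4}\sqrt{BT})$ |
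| Centralized | Pooled | $\Theta(s^{1/2}\sqrt{BT})$ |

The rows are polynomially separated. For $K=2s$, $T=s^{12}$ and $B=\sqrt T$, the rates are $s^{10}$, $s^{9.75}$ and $s^{9.5}$, the second up to logarithms.

The Bernoulli scheduler of [1] redraws its slate at most $n_0=\frac32(K\ln K)^{1/3}T^{2/3}$ times in expectation. Suppose $4n_0\le B<T$. An attacker can use $B$ blocks of length $h=\lfloor(T-1)/B\rfloor$, in each of which exactly the channels of the preceding slate are busy. The scheduler earns nothing in a block without a redraw, while a uniformly random slate earns at least $sh/2$ per block on average. Its regret is therefore at least $sh(B/2-n_0)\ge s(T-1)/8$.

For fixed $K$ and $B$ of order $n_0$, our bounds are $\tilde O(T^{5/6})$. This comparison does not concern the guarantee stated in [1], whose table is fixed in advance.

## VI. Discussion on Future Work

- For pooled channels, Theorems 2 and 4 also give $\tilde\Theta(sB)$ when $B\ge T/\sqrt s$. For $T/s^5<B<T/\sqrt s$, their attack terms differ by up to a factor $s^{1/4}\ln T$. We have not closed this gap.
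- We do not claim that $R_0$ has the best dependence on $s$ in a pooled network.
- Algorithm 2 needs long horizons. Watching more channels for longer periods might extend its guarantee to blocks shorter than $s^2$ slots.

## VII. Conclusion

Randomizing the switching clock does not reduce the order of the damage caused by slate discovery, but coordination does. Shared reports reduce its dependence on the number of radios from $s$ to $s^{3/4}$. Shared channels reduce it further to $s^{1/2}$. Each exponent is optimal in its setting.

## Appendix

### Proof of Lemma 1

The table entry $x_t$ and the vector $\mu^t$ are fixed before the visit of slot $t$ is drawn. Hence $\hat\ell_t$ is conditionally unbiased for $\ell_t$.

Let $\Delta$ denote unnormalized relative entropy. The updated vector $\mu'$ is the $\Delta$-projection of $(\mu_je^{-\eta L_j})_j$ onto $\mathcal P$. Projection does not increase the divergence from $\mathbf 1_S$, and $e^{-y}\le1-y+y^2/2$ for $y\ge0$. Thus

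$$\Delta(\mathbf 1_S,\mu')-\Delta(\mathbf 1_S,\mu)\le\eta\langle\mathbf 1_S-\mu,L\rangle+\frac{\eta^2}2\sum_j\mu_jL_j^2.$$

The initial divergence is at most $\Lambda$. Summing over epochs gives

$$\max_S\sum_t\langle\mu^t-\mathbf 1_S,\hat\ell_t\rangle\le\frac\Lambda\eta+\frac\eta2\sum_{\rm epochs}\sum_j\mu_jL_j^2.$$

Expand $L_j^2$. The diagonal terms contribute at most $sKT/q$ in expectation. For a cross term with slots $t'<t$, condition first on the history before $t$, which determines whether they share an epoch, and then on the history before $t'$. Each $t'$ has at most $s/q$ possible partners, so the cross terms contribute at most $2s^2T/q\le sKT/q$. Since $\Lambda/\eta=\eta sKT/q=R_0$, the right side has expectation at most $2R_0$.

For each slate $S$, we have $0\le\eta\hat\ell_t(S)\le1$, and $\hat\ell_t(S)$ has conditional second moment at most $sK/q$. Hence

$$\mathbb E\exp\Big(\eta\sum_t(\hat\ell_t-\ell_t)(S)\Big)\le\exp(\eta^2sKT/q).$$

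Summing over $S$ and applying Jensen's inequality gives $\mathbb E\max_S\sum_t(\hat\ell_t-\ell_t)(S)\le2R_0$. Therefore

$$\mathbb E\Big[\max_S\sum_tx_t(S)-\sum_t\langle\mu^t,x_t\rangle\Big]\le4R_0.\tag{4}$$

Each visit loses at most one unit of throughput and adds at most two retunings. Visits thus add at most $3qT=3R_0$. ∎

### Two Auxiliary Lemmas

*Lemma 3:* Consider a cost that accrues during an epoch. Suppose its expectation is at most $\alpha$ for every fixed table. Suppose also that, after any history and for any fixed continuation of the table, the expected remaining cost lies in $[-\Gamma,\Gamma]$. Then its expectation against an attacker is at most $\alpha+2\Gamma\,\mathbb Eb$, where $b$ counts the interventions inside the epoch.

*Proof:* Let $\Phi$ be the cost so far plus the expected remaining cost if the current table is never rewritten. Initially $\Phi\le\alpha$. Playing a slot preserves its conditional expectation, and a rewrite raises it by at most $2\Gamma$. At the end, $\Phi$ equals the cost. ∎

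For the lower bounds, fix the scheduler's coins. The *shortfall* of a block is its throughput averaged over all slates, minus the scheduler's throughput.

*Lemma 4:* Suppose a block of $H\le T-1$ slots can be run in a *quiet* mode with no intervention, or in an *attacked* mode with one. Given any history, let $m$ be the expected switching cost of the block in quiet mode. Suppose the expected shortfall is $0$ in quiet mode and at least $G-\rho m$ in attacked mode, where $G,\rho>0$. Then some attacker with budget $B\ge1$ forces

$$R\ge\frac G{12}\min\Big\{\frac{T}{H\max(1,\rho)},\ B\Big\}.$$

*Proof:* After the first slot, place $n=\lfloor(T-1)/H\rfloor\ge T/(3H)$ blocks. Give all other slots zero throughput. While budget remains, attack each block independently with probability $\pi=\min\{1/2,\ 1/(2\rho),\ B/n\}$.

A block begun with budget left has expected shortfall plus switching cost at least

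$$(1-\pi)m+\pi(G-\rho m)\ge\pi G.$$

Other blocks contribute at least $0$. The best slate is at least as good as the average one, so $R\ge G\,\mathbb E\min(B,J)$, where $J\sim{\rm Bin}(n,\pi)$. Finally, $\min(B,J)\ge J-J^2/(4B)$ and $n\pi\le B$ give $\mathbb E\min(B,J)\ge n\pi/2$. ∎

In the *hard attack*, quiet blocks have zero throughput everywhere. Attacked blocks have throughput $0$ on the slate held just before the block and $1$ elsewhere. The average slate then earns $s(1-s/K)\ge s/2$ per slot.

With $H=1$, the scheduler earns at most $m$ in an attacked block. Lemma 4 with $G=s/2$ and $\rho=1$ gives

$$R^*_{\rm pool},\ R^*_{\rm band}\ge sB/24.\tag{5}$$

When applying Lemma 4 below we assume $B\ge1$. The standing assumption on $T$ ensures $H\le T-1$ in each application.

### Proof of Theorem 1

Use the hard attack. Until its first reassignment in a block, a CR sees zeros in both modes. So the same CRs are reassigned at least once in both modes, and there are at most $m$ of them. Each earns at most $H$, and the others earn nothing.

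Lemma 4 applies with $G=sH/2$ and $\rho=H$. Taking $H=\lceil\sqrt{T/B}\rceil$ gives

$$R\ge\frac s{24}\min\{T/H,\ HB\}\ge\frac{s\sqrt{BT}}{48}.$$

For the upper bound, hold one draw from $p$ for each epoch of length $H=\lfloor\min\{s/q,\sqrt{T/B}\}\rfloor$. Assign visits as in Algorithm 1. All reassignment times then depend only on coins. Lemma 3 applies to the deficit with $\alpha=0$ and $\Gamma=sH$. Lemma 1 gives $R\le7R_0+s\lceil T/H\rceil+2sHB$, as required. ∎

### Proof of Theorem 2

Condition on the history and the table at the start of an epoch. Given $A$ and $C_t$, the term $(H\beta_{t,i}-1)x_t(V_{t,i})$ has mean $(1-1/H)\big(x_t(C_{t,i})-x_t(A_i)\big)$. Each index is omitted with probability $q/s$, independently of these terms. Hence

$$\mathbb E[\hat D_t\mid\text{past}]=(1-q/s)\,\mathbb E[D_t\mid\text{past}].\tag{6}$$

*A reference run.* Using the epoch's coins, run all $H$ slots on the initial table without stopping. Pad the table with zeros beyond $T$. Let $U^0_h$ be the sum of the first $h$ values of $\hat D_t$ in this run. Then $\mathbb EU^0_H=0$.

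Put $\lambda=\pm1/(H\sqrt s)$. Given $A$, the slates $C_t$ and the visits, $U_h^0$ is a sum of at most $sH$ independent terms. Each has range at most $H$ and variance at most $H$. The omitted indices change the total mean by at most $H$. Using $e^y\le1+y+y^2$ for $|y|\le1$, the conditional expectation of $e^{\lambda U_h^0}$ is at most

$$\exp\Big(2+\lambda(1-1/H)\sum_{t\le h}\big(x_t(C_t)-x_t(A)\big)\Big).$$

Apply (2) to the independent slates $A,C_1,\dots,C_h$. The linear terms cancel, and the quadratic terms total at most $s\lambda^2(H^2+H)\le2$. Thus $\mathbb Ee^{\lambda U^0_h}\le e^4$, and $\Pr(|U^0_h|\ge\theta)\le2T^{-3}$.

Also $\mathbb E\exp\sum_i\beta_{t,i}\le e^{2s/H}$, so $\sum_i\beta_{t,i}\ge2s/H+3\ln T$ has probability at most $T^{-3}$. Call the epoch *bad* if either of these events occurs for some $h$ or $t$. This has probability at most $3H/T^3$.

*The actual run.* Let $U$ be the actual sum of $\hat D_t$ over the epoch. If the epoch is not bad and contains no intervention, it does not stop early and $U=U_H^0$.

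If it is not bad, then under any table each $\hat D_t$ is at most $H\sum_i\beta_{t,i}\le2s+\theta$. The stopping rule gives $U\le2\theta+2s$, while $U^0_H\ge-\theta$. In all cases $|U|,|U_H^0|\le sH^2$. Since $H\le T$,

$$\mathbb EU\le(3\theta+2s)\Pr(\text{intervention})+6s.$$

By (6), the expected deficit of the epoch is at most twice this bound. The proposed slates cost at most $s$ retunings in the first slot and $2s$ afterwards in expectation. So the epoch's expected deficit plus switching cost is at most

$$15s+(6\theta+4s)\Pr(\text{intervention}).\tag{7}$$

An epoch shorter than $H$ is the last one, is bad, or contains an intervention. The expected number of epochs is therefore at most $T/H+B+2$. Lemma 1 gives

$$R\le7R_0+15s(T/H+B+2)+(6\theta+4s)B.$$

Substituting $H$ and $\theta$ proves the theorem. ∎

### Proof of Theorem 3

Theorem 2 gives the upper bound, and (5) gives the lower bound $\Omega(sB)$.

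*The oblivious term.* By [3, Theorem 2], for $k\ge2$ arms and $T\ge\max(k,6)$ there is a random oblivious sequence on which every deterministic player has expected regret, including switches, at least $k^{1/3}T^{2/3}/(100\log_2T)$. Use independent copies in the $s$ bands, with $k=K/s$.

Regret is additive over bands. Given the coins and the other bands' sequences, each CR is a deterministic single-band player. Hence $R^*_{\rm band}=\Omega(s^{2/3}K^{1/3}T^{2/3}/\ln T)$.

*The attack term.* For $t\ge1$, obtain $\varphi(t)$ by clearing the lowest nonzero binary digit of $t$. Put $w=\lfloor\log_2T\rfloor+1$. By [3, Lemma 2], iterating $\varphi$ from any $t\le T$ reaches $0$ in at most $w$ steps. Moreover, each slot lies in at most $w$ of the intervals $(\varphi(t),t]$, $t\le T$. Set

$$\sigma^2=\frac1{32w},\qquad\epsilon=\frac1{4w\sqrt s}.$$

Number a block's slots $1,\dots,H$, and let $A=S_0$ be the preceding slate. Independently for each block and band $i$, define

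$$W_i(0)=0,\qquad W_i(t)=W_i(\varphi(t))+\xi_{i,t},$$

with independent $\xi_{i,t}\sim\mathcal N(0,\sigma^2)$. In quiet mode, every channel of band $i$ has throughput $\frac12+W_i(t)$, clipped to $[0,1]$. The shortfall is then zero. In attacked mode, channels outside $A$ receive an extra $\epsilon$ before clipping.

By Chebyshev's inequality, $|W_i(t)|\le1/4$ with probability at least $1/2$, and then the bonus is not clipped. So the average slate collects an expected bonus of at least $s\epsilon H/4$. If the scheduler makes $M$ retunings in the block, it collects at most $\epsilon H\min(M,s)$.

Reveal to the scheduler the unclipped values on its channels. Let $\mathbb P_0$ and $\mathbb P_1$ be their laws in quiet and attacked mode. Given the past, the increments from $\varphi(t)$ to $t$ seen by the different CRs are independent Gaussians of variance $\sigma^2$. The mean for CR $i$ differs between the modes by at most $\epsilon$, and only if that CR was retuned in $(\varphi(t),t]$. The chain rule gives

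$${\rm KL}(\mathbb P_0\|\mathbb P_1)\le\frac{\epsilon^2}{2\sigma^2}\,wm=\frac ms.$$

By Pinsker's inequality,

$$\mathbb E_1\min(M,s)\le m+\sqrt{sm/2}\le2m+s/8.$$

The expected shortfall under attack is thus at least $\epsilon H(s/8-2m)$. Lemma 4 yields

$$R^*_{\rm band}\ge\frac1{96}\min\Big\{s\epsilon T,\ \frac{sT}{2H},\ s\epsilon HB\Big\}.$$

Take $H=\lceil s^{1/4}\sqrt{T/B}\rceil$. If $B\le T/\sqrt s$, all three entries are at least $s^{3/4}\sqrt{BT}/(4w)$. If $B>T/\sqrt s$, then $sB\ge s^{3/4}\sqrt{BT}$ and (5) suffices. The maximum of the three lower bounds is at least their average. ∎

### Proof of Lemma 2

*The exchanges exist.* Suppose the host is at least as close to $F$ as to $C$; the other case is symmetric. Since $d(F,C)\ge3$, the host has at least two channels outside $C$. If it lacks $u$, it takes $u$ from $F$ by an exchange. As $u\notin C$, it still has at least two channels outside $C$. If it now lacks $v$, it takes $v$ from $C$ in return for one of these other than $u$. Each slate changes in at most two channels.

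*Part 1.* If $d(A,C)\ge3$, the pair for $(A,C)$ satisfies $s\,\mathbb E[Z\mid C]=X(A)-X(C)$. Otherwise $|X(A)-X(C)|\le2\tau$. Average over $C\sim p$.

*Part 2.* With probability $\frac12\cdot\frac13\cdot\frac12=\frac1{12}$, the block is a test in which the incumbent is both $F$ and the host. It is then replaced by $N$ with probability $g(A)$. This decision does not involve $N$, so it is a renewal.

With probability $1/12$, the block is a test in which the incumbent is both $N$ and the host. It is then replaced by a given slate $A'$ with probability $p(A')g(A')$. Hence the transition probability from $A$ to $A'\ne A$ is

$$p(A')\,\frac{g(A)+g(A')}{12}.$$

This kernel is reversible with respect to $p$, so it preserves $p$.

*Part 3.* From now on $Z$ refers to a pair drawn for two independent slates of law $p$. By the preceding calculation, the probability of a replacement is $\mathbb E|Z|/(6\tau)$.

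In a test block, the triple $(F,C,N)$ is independent of which role the incumbent has. The proposed slate is therefore a uniform choice among the three modified slates. Exchanges preserve the sum of their indicators, so its marginals are $\mu$. The expected deficit is zero.

In a betting block with a pair, put $z_t=x_t(j_1)-x_t(j_2)$. Given the order and $t^*$, the channel kept from $\{j_1,j_2\}$ has expected throughput

$$\tfrac12\big(x_t(j_1)+x_t(j_2)\big)+\tfrac12z_{t^*}z_t,\qquad t>t^*.$$

First leave out the product term. Averaging over the order, the block earns

$$X(A)+\tfrac12\big(X(v)+X(v')-X(u)-X(u')\big).$$

The second summand has mean zero by the symmetry of $A$ and $C$. Including the case of no pair, the mean is $\langle\mu,X\rangle$.

Averaged over $t^*$, the product term adds

$$\frac1{2\tau}\sum_{t'<t}z_{t'}z_t\ \ge\ \frac{\big(X(j_1)-X(j_2)\big)^2}{4\tau}-\frac14.$$

With probability $2/3$, the set $\{j_1,j_2\}$ has one channel in $A\setminus C$ and one in $C\setminus A$. It then has the law of $\{u,v\}$. So a betting block has expected deficit at most $1/4-\mathbb EZ^2/(6\tau)$.

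Combining the two block types with the replacement cost gives at most

$$\frac18+\frac{\mathbb E\big[2s|Z|-Z^2\big]}{12\tau}\le\frac18+\frac{s^2}{12\tau}.\qquad∎$$

### Proof of Theorem 4

*Lower bound.* By (5), we may assume $sB\le T$. Use the hard attack. A scheduler that does not retune in the quiet block does not retune in the attacked block either, and earns nothing. Otherwise $m\ge1$, and it earns at most $sH$. Lemma 4 with $G=sH/2$, $\rho=sH$ and $H=\lceil\sqrt{T/(sB)}\rceil$ gives

$$R^*_{\rm pool}\ge\frac1{24}\min\{T/H,\ sHB\}\ge\frac{\sqrt{sBT}}{48}.$$

*Upper bound.* The hypotheses give $\tau\ge s^2$. Pad the last epoch with zero throughput.

Every proposed slate is within distance two of the incumbent. Apart from replacements, a block therefore needs at most five retunings: two on entry, one inside and two on exit. Including the initial draw, this is at most $6s$ per epoch.

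Let $\Xi$ be the epoch's deficit plus $s$ times its number of replacements. For a fixed table, every incumbent has law $p$ by part 2 of Lemma 2. Part 3 then gives $\mathbb E\Xi\le s$.

Now fix any history inside the epoch and any continuation of the table. We bound the absolute value of the expected remaining part of $\Xi$, one contribution at a time.

- The deficit in the rest of the current block is at most $s\tau$ in absolute value.
- All remaining replacements cost at most $s^2\le s\tau$.
- In later blocks, the proposed slate and the incumbent differ in throughput by at most two per slot. This totals at most $2s\tau$.

What is left is $\sum_k\big(\langle\mu,X_k\rangle-X_k(A_k)\big)$ over the later blocks $k$, where $A_k$ is the incumbent of block $k$. Let $\zeta$ be the first of these blocks that ends in a renewal, with $\zeta=\infty$ if there is none. After $\zeta$, every incumbent has law $p$, so those terms have mean zero.

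Given the past, block $k$ ends in a renewal with probability $g_k(A_k)/12$. Hence

$$\mathbb E\sum_{k\le\zeta}g_k(A_k)=12\Pr(\zeta<\infty)\le12.$$

By part 1 of Lemma 2, the terms up to $\zeta$ have expected absolute sum at most $12s\tau+2s\tau$.

Lemma 3 thus applies with $\alpha=s$ and $\Gamma=18s\tau$. An epoch containing $b$ interventions has expected deficit plus switching cost at most

$$7s+36s\tau\,\mathbb Eb.\tag{8}$$

Using Lemma 1 and $T/\tau\le2R_0+2\sqrt{sBT}$,

$$R\le7R_0+7s\Big\lceil\frac T{s\tau}\Big\rceil+36s\tau B\le28R_0+50\sqrt{sBT}.$$

Finally, (3) says that $R_0\le\sqrt{sBT}\le T/s^2$. This implies $q\le s^{-2}$, which is the hypothesis on $T$, and the two bounds match. ∎

### Proof of Corollary 1

Let $f(y)=R_0+s^{3/4}\sqrt{yT}\ln T+sy$ for Algorithm 1, and $f(y)=R_0+\sqrt{syT}$ for Algorithm 2. Run a single learning layer, and run the inner rule in stages $k=0,1,\dots$. Stage $k$ uses the real guess $B_k$ defined by $f(B_k)=2^kR_0$. Cap the guess at $T$ or $T/s^5$, respectively. A stage at the cap never ends.

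Put

$$c_t=\langle\mu^t,x_t\rangle-x_t(S_t)+d(S_t,S_{t-1}).$$

Replacing $\langle\mu^t,x_t\rangle$ by $s-\langle\mu^t,\hat\ell_t\rangle$ gives an observable, conditionally unbiased estimate $\hat c_t$. By (4), $R\le4R_0+\mathbb E\sum_t\hat c_t$. End stage $k$ at the first epoch boundary where its sum of $\hat c_t$ exceeds $\kappa2^kR_0$. The constant $\kappa$ is chosen below.

Condition on the start of a stage, and write $\hat c_e$ for the sum over its epoch $e$. We have $|c_t|\le2s$, and epochs last at most $s/q$ slots. The errors $\hat c_t-c_t$ are martingale differences with variance at most $sK/q$. Hence

$$\mathbb E\sum_e\hat c_e^{\,2}\le\frac{8s^3T+2sKT}{q}\le6R_0^2.\tag{9}$$

In particular, the last epoch of the stage contributes at most $3R_0$ in expectation. An uncapped stage thus contributes at most $(\kappa2^k+3)R_0$.

Suppose $B_k\ge B$. By (7) or (8), together with the cost of visits, the conditional means of the $\hat c_e$ are bounded above by nonnegative terms whose total has expectation $O(2^kR_0)$. By (9) and Doob's inequality, the centered partial sums have expected maximum $O(R_0)$. So the stage's running sum has expected maximum $O(2^kR_0)$, with a constant independent of $\kappa$. This bounds the contribution of a capped stage. For a large universal $\kappa$, Markov's inequality also shows that the stage ends with probability at most $1/4$.

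Let $k^*$ be the first index with $B_{k^*}\ge B$. Then $2^{k^*}R_0\le2f(B)$, and stage $k^*+j$ begins with probability at most $4^{-j}$. Summing over the stages gives $R=O(f(B))$. ∎
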